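# Convergence of the Iterative Waterfilling Algorithm Is Undecidable for Two Users with Spectral Masks

Claude

*Autonomous unpublished manuscript*

We prove that no algorithm can decide whether the sequential iterative waterfilling algorithm (IWFA), run in exact arithmetic, converges from every starting point. This holds for one fixed two-user channel with finite spectral masks, the only input being the power budget of the first user. For every budget in the range considered, the game has a unique, locally attracting Nash equilibrium. The product of the two crosstalk coefficients is at most 0.9 on each tone, although individual coefficients are very large. The proof shows that two waterfilling users can execute an arbitrary computation exactly, and that every orbit that does not eventually perform this computation converges. On the same channel, the convergence time has no computable bound, and convergence can fail when there is no limit cycle. For systems without masks, we prove undecidability with two tones and sufficiently many users, even if the spectral radius in the convergence condition of Luo and Pang is at most $1+\tau$, for any fixed $\tau>0$.

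## 1. INTRODUCTION

Crosstalk couples the data rates of the digital subscriber lines (DSL) in a cable. The iterative waterfilling algorithm of Yu et al. [1] manages this coupling without a coordinator: the users take turns, and each spreads its power over the tones so as to maximize its own rate against the interference it currently sees. The fixed points of this process are the Nash equilibria of the power control game. The basic question is on which channels the process settles down.

Luo and Pang [2] recast the game as an affine variational inequality and the waterfilling step as a projection. They deduced linear convergence when the crosstalk is symmetric, and when a matrix $\Upsilon$ formed from the largest crosstalk coefficients has spectral radius $\rho(\Upsilon)<1$. They then asked how the IWFA behaves under arbitrary crosstalk, suggesting that it might always converge or at least have no finite limit cycles. Later work has produced further sufficient conditions [3, 4], surveyed in [5], and examples of oscillation [6, 7]. In particular, He et al. [6] disproved unconditional convergence. These results leave open the problem of characterizing the channels on which the IWFA converges.

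We show that there is no effective characterization, even for two users. We construct one two-user channel with finite spectral masks for which the set of rational power budgets giving global convergence is undecidable (Theorem 1). The equilibrium is unique and locally attracting throughout, and the crosstalk product on every tone is at most 0.9. We also show that, with enough users and without masks, convergence is undecidable as soon as $\rho(\Upsilon)<1$ is relaxed to $\rho(\Upsilon)\le1+\tau$ (Theorem 2). These are worst-case statements about the model of [2] in exact arithmetic. The channels are not meant to resemble physical cables.

The simulation of Turing machines by piecewise affine maps is due to Moore [8] and to Siegelmann and Sontag [9]. The closest earlier result is that of Blondel et al. [10], who used Hooper's theorem [11] to prove that global convergence of saturated linear systems is undecidable. From these works we take the encoding of tapes by real numbers, the use of Hooper's theorem, and the idea of a variable that amplifies any error in a computation. Theorem 2 is an adaptation of that approach. Evaluating a network one gate at a time through a scalar signal appears in [12], and Turing completeness of replicator dynamics in matrix games is proved in [13].

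The two-user case needs a different construction, because there is no network to wire. Distinct tones communicate only through the two water levels. Every tone that stores a number is therefore exposed to all the signals in the system, and the resulting interference must be cancelled exactly with nonnegative crosstalk coefficients. Moreover, the clock that schedules the computation must be generated by the IWFA itself, must stop when the computation fails, and must create no other oscillation from any starting point.

Section 2 rewrites the two-user IWFA in terms of water levels. Section 3 constructs the channel and classifies its orbits, and Section 4 tunes it to compute exactly. Section 5 proves the two theorems, and Section 6 concludes. The material on Turing machines is in the Appendix.

## 2. WATER LEVEL FORMULATION

We use the model of [2], with $m$ users and $n$ tones. User $i$ has noise levels $\sigma^i_k>0$, crosstalk coefficients $\alpha^{ij}_k\ge0$, masks $\mathrm{CAP}^i_k\in(0,\infty]$, and a budget $0<P^i_{\max}<\sum_k\mathrm{CAP}^i_k$. Write $[\cdot]_J$ for projection onto an interval $J$ and $[\cdot]_+$ for the positive part. The best response of user $i$ is

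$$p^i_k=\Big[\mu_i-\sigma^i_k-\sum_{j\ne i}\alpha^{ij}_kp^j_k\Big]_{[0,\mathrm{CAP}^i_k]},\qquad \sum_kp^i_k=P^i_{\max},\tag{1}$$

where $\mu_i$ is its water level. In one *round* of the IWFA, users $1,\dots,m$ apply (1) in this order. The IWFA is *globally convergent* if its iterates converge from every feasible starting point.

The computations to be simulated have the following form. A *program* has inputs $z\in\mathbb R^d$ and $c\in\mathbb R$ and a finite list of *gates*. Each gate is the positive part of a rational affine function of the inputs and the earlier gates. Some $d$ of the gates form a map $F(z,c)$ with values in $[0,1]^d$, and another gate is called $\pi(z,c)$. A *run with parameter $c$* is an infinite sequence in $[0,1]^d$ satisfying

$$z_{\nu+1}=F(z_\nu,c),\qquad \pi(z_\nu,c)=0\qquad\forall\nu\ge0.\tag{2}$$

**Proposition 1.** *There is a program for which it is undecidable whether a given rational $c\in[0,1]$ admits a run. No run of this program converges. For some rational $c\in[0,1]$, it has a run but no periodic run.*

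The proof is in the Appendix.

We next describe a class of systems that two users can realize. A *cell* $k$ has positive rational parameters $w_k,a_k,b_k$ with $\lambda_k\equiv a_kb_k<1$, and a *floor* $f_k\in\mathbb Q\cup\{-\infty\}$. Let $\Phi,\Psi:\mathbb R\to\mathbb R$ be bounded, continuous, nondecreasing and piecewise affine with rational data. Let $r>0$ be rational and let $\beta\in[0,\beta_0]$ be a parameter. For finitely many cells, consider

$$x^k_t=\max\{f_k,\;u_t-a_ky^k_{t-1}\},\qquad u_t+\sum_kw_kx^k_t=\Psi(v_{t-1})+\beta,\tag{3}$$

$$y^k_t=v_t-b_kx^k_t,\qquad v_t+r\sum_kw_ky^k_t=\Phi(u_t).\tag{4}$$

By strict monotonicity, (3) determines $u_t$ and (4) determines $v_t$.

A cell will consist of several identical tones, its *copies*, which need not start with equal powers. The left-hand equations hold for each copy, and the sums use the average over the copies. The difference between two copies is multiplied in absolute value by at most $\lambda_k$ in each round.

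**Proposition 2.** *Suppose that there are nondegenerate compact rational intervals $X_k,Y_k$, with $X_k$ starting at $f_k$ when $f_k$ is finite, such that for any numbers of copies:*

(i) *if all $y^k_{t-1}\in Y_k$, then (3) gives $x^k_t\in X_k$, whatever $v_{t-1}$ and $\beta\in[0,\beta_0]$;*

(ii) *if all $x^k_t\in X_k$, then (4) gives $y^k_t\in Y_k$, whatever $u_t$.*

*Then there is a two-user game with finite masks whose IWFA orbits, apart from their initial points, are the solutions of (3)–(4) with $y^k_0\in Y_k$. The budget $P^1_{\max}$ is an increasing rational affine function of $\beta$, and all other data are fixed rationals. Every product $\alpha^{12}\alpha^{21}$ is zero or one of the $\lambda_k$.*

*Proof.* Specify a tone by $a,b\ge0$ and intervals $X=[x^-,x^+]$, $Y=[y^-,y^+]$. Let the two masks be the lengths of these intervals, and set

$$\alpha^{12}=a,\quad\alpha^{21}=b,\quad\sigma^1=C+x^-+ay^-,\quad\sigma^2=C+y^-+bx^-,$$

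where a common constant $C$ makes all noise levels positive. In the variables $x=p^1+x^-$, $y=p^2+y^-$, $u=\mu_1-C$, $v=\mu_2-C$, formula (1) reads $x=[u-ay]_X$ and $y=[v-bx]_Y$.

By (i) and (ii), the solutions of (3)–(4) satisfy $|u_t|,|v_t|<U$ for $t\ge1$ and some rational $U$, which we take beyond all breakpoints. Cut $[-U,U]$ into intervals $J_1,\dots,J_{n_1}$ on which $\Phi$ has constant slopes $\phi_i$. On $[-U,U]$,

$$\sum_i[u]_{J_i}=u+\text{const},\qquad\sum_i\phi_i[u]_{J_i}=\Phi(u)+\text{const}.$$

Define $J'_1,\dots,J'_{n_2}$ and $\psi_j$ likewise for $\Psi$. For a small rational $\vartheta>0$, take the following types of tone. Here “wide” means so large that the projection never acts when $|u|,|v|\le U$.

| weight | $a$ | $b$ | $X$ | $Y$ |
|---|---|---|---|---|
| $w_k$ | $a_k$ | $b_k$ | $X_k$ | $Y_k$ |
| $\vartheta$ | $0$ | $\phi_i/(r\vartheta)$ | $J_i$ | wide |
| $\vartheta$ | $\psi_j/\vartheta$ | $0$ | wide | $J'_j$ |
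| $1-\vartheta(1+n_2)$ | $0$ | $0$ | $[-U,U]$ | $[U,U+1]$ |
| $1/r-\vartheta(1+n_1)$ | $0$ | $0$ | $[U,U+1]$ | $[-U,U]$ |

Multiplying the weights by a common denominator gives the number of tones of each type. Up to additive constants, the weighted sums of all the $x$'s and of all the $y$'s are

$$u_t+\sum_kw_kx^k_t-\Psi(v_{t-1})\quad\text{and}\quad\frac1r\Big(v_t+r\sum_kw_ky^k_t-\Phi(u_t)\Big).$$

Choose the budgets so that these expressions equal $\beta$ and $0$. The solution of (3)–(4) then satisfies (1), since by (i) and (ii) no projection other than a floor acts on a cell. The last two types show that each budget is positive and less than the sum of the masks.

At an arbitrary feasible starting point, the tones of the third type contribute a value between those corresponding to $\Psi(-U)$ and $\Psi(U)$. This value corresponds to $\Psi(v_0)$ for some $v_0$, so the first round also has the form (3)–(4). □

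The variables in (3)–(4) are shifted powers on particular tones, and all powers are Lipschitz functions of these variables. Convergence thus means the same in both descriptions.

## 3. A TWO-USER CHANNEL AND ITS ORBITS

Fix a program. An even integer $L=2N\ge4$ and rationals $\kappa_0,\kappa_1\in(0,1)$, depending only on the program, will be chosen in Section 4. A sufficiently small rational $\varepsilon>0$ is chosen last. All constants in $O(\cdot)$ depend only on the program. Put

$$\begin{gathered}T=L+5,\quad\Delta=2/L,\quad\ell_t=-4+t\Delta,\quad\delta=\Delta/(100L),\\ H=\varepsilon^{-2},\quad r=\varepsilon^{14},\quad\gamma=\kappa_0c,\quad\beta=\varepsilon^4\gamma,\quad c\in[0,1].\end{gathered}\tag{5}$$

The level $u_t$ will climb the staircase $\ell_0,\dots,\ell_L$, evaluating gates on the way. It then overshoots. If the overshoot reaches a threshold, it is thrown back to the bottom and the next step of the program begins.

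### *The cells and the two functions*

There are three kinds of cell. In each case $b=\lambda/a$.

- One *switch* has $w=9$, $a=\varepsilon^7$, $\lambda=0.9$ and floor $0$. Its averaged $x$-variable is denoted by $s_t$.
- *Storage cells* $i=0,\dots,d$ have $w=\varepsilon^4$, $a=1$, $\lambda_i=1/(i+2)$ and no floor.
- Fix $L+1$ distinct rationals $\lambda\in(0,\Delta/2000)$. For each of them and each $t_0\in\{1,\dots,L+1\}$, there is a triple of *relays* with floor $\ell_{t_0}-\Delta/2$ and

$$a=\tfrac12\delta,\ \delta,\ \tfrac32\delta,\qquad w=\varepsilon^3(1+\omega),\ \varepsilon^3(1-4\omega),\ \varepsilon^3(1+3\omega),$$

respectively. The number $\omega=\omega_{t_0,\lambda}\in[-1/8,1/8]$ is a tuning parameter.

The function $\Psi$ is given by

$$\Psi(4t+\eta)=\begin{cases}\ell_{t+1}+\delta\eta,&t=-1,\dots,L-1,\\100+\delta\eta,&t=L,\end{cases}\qquad|\eta|\le\tfrac32,$$

and $\Psi=170$ on $[4L+2,\infty)$. It is affine in the gaps and constant to the left.

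To define $\Phi$, we use a threshold $\theta\approx10$, specified below, and the intervals

$$I_{-1}=(-\infty,\ell_0-\tfrac23\Delta],\quad I_t=[\ell_t-\tfrac13\Delta,\ell_t+\tfrac13\Delta]\ \ (0\le t<L),\quad I_L=[\ell_L-\tfrac13\Delta,\theta-\varepsilon^5].$$

Set $\Phi=4t$ on $I_t$, except that on $I_1,I_3,\dots,I_{L-1}$ we add a continuous, nondecreasing, piecewise affine *pulse function* with values in $[-1,1]$. Set $\Phi=H$ on $[\theta,\infty)$ and interpolate affinely in the gaps. The estimates of this section are uniform in the tuning parameters and the pulse functions.

A time $t$ is a *spike* if $u_t>\theta-\varepsilon^5$. The spike is *strong* if $\Phi(u_t)\ge1/\varepsilon$.

### *Basic estimates*

Proposition 2 applies with the following intervals:

- switch: $X=[0,2200]$ and $aY=[-2000,1]$;
- storage cells: $X=[-5H,5H]$ and $Y=[-4H,4H]$;
- relays: $X=[f,172]$ and $aY=[-1,H]$.

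Indeed, let all $y^k\in Y_k$. The increasing function $u+\sum w_kx^k$ is at least $171-O(\varepsilon^2)$ at $u=171$ and equals $-2000+O(\varepsilon^2)$ at $u=-2000$. Hence $-2000<u_t<171$, which gives (i). If all $x^k\in X_k$, then the identity $(1+r\sum w_k)v_t=\Phi(u_t)+r\sum w_kb_kx^k_t$ yields

$$v_t=\Phi(u_t)+O(\varepsilon^7),\tag{6}$$

which gives (ii).

We say that a statement holds at *late* times if it holds after some time depending on the orbit. Put $g_t=\Psi(v_{t-1})$ and $q_t=-\varepsilon^4\sum_{i=0}^dx^i_t$, so that $q_t=O(\varepsilon^2)$. Differences between copies tend to zero, so at late times

$$u_t+9s_t=g_t+q_t+O(\varepsilon^3),\qquad s_t=[u_t+0.9s_{t-1}]_++O(\varepsilon^5).\tag{7}$$

Solving these relations gives

$$\begin{aligned}u_t&=\min\Big\{g_t+q_t,\ \frac{g_t+q_t-8.1s_{t-1}}{10}\Big\}+O(\varepsilon^3),\\ s_t&=\tfrac1{10}[g_t+0.9s_{t-1}]_++O(\varepsilon^2).\end{aligned}\tag{8}$$

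If the copies start equal and (4) holds initially, then (7) and (8) hold from the start.

### *The reference cycle*

Take $\gamma=0$ and equal copies, and replace $\Phi(u_t)$ in (4) by the $T$-periodic sequence in the first row of Table 1. The intervals above remain invariant, so Brouwer's theorem gives a $T$-periodic solution. We call it the *reference cycle* and mark it by bars. The recursion for $s_t$ in (8) is a contraction up to its error term. Hence the reference cycle agrees with the other rows of the table up to $O(\varepsilon^2)$.

Table 1: One cycle. Phase $T$ is phase $0$ of the next cycle.

| phase $t$ | $0,\dots,L$ | $L+1$ | $L+2$ | $L+3$ | $L+4$ |
|---|---|---|---|---|---|
| $\Phi$ | $4t$ | $H$ | $4L$ | $-4$ | $-4$ |
| $g_t$ | $\ell_t$ | $100$ | $170$ | $100$ | $-4$ |
| $s_t$ | $0$ | $10$ | $17.9$ | $11.611$ | $0.64499$ |
| $u_t$ | $\ell_t$ | $10$ | $8.9$ | $-4.499$ | $-9.80491$ |

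We define $\theta=\bar u_{L+1}$. With $\bar q=\bar q_{L+1}$, (8) gives

$$\theta=10+\bar q/10+O(\varepsilon^3).\tag{9}$$

Call a cell *active* when it is above its floor. The input $u_t-av_{t-1}+\lambda x_{t-1}$ of a relay is within $\Delta/5$ of $u_t$ when $|v_{t-1}|\le4L+2$, and it is far below the floor just after a strong spike. The pattern of activity is therefore as follows, with margins independent of $\varepsilon$:

- storage cells are always active;
- the switch is active exactly at phases $L+1,\dots,L+4$;
- the triple $(t_0,\lambda)$ is active exactly at phases $t_0,\dots,L+1$.

A stretch of an actual orbit, with times labelled $0,\dots,T$, is a *regular cycle* if $u_t$ is within $\Delta/10$ of Table 1, all copies follow this pattern, and phase $L+1$ is a strong spike.

Induction on (6) and (8) gives two *tracking facts*, valid at late times or for equal copies.

(T1) If $s=0$ and $u\in I_0$ at a time labelled $0$, then the orbit follows the last three rows of the table and the activity pattern through phase $L+1$.

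(T2) If a time labelled $L+1$ is a strong spike with $s=10+O(\varepsilon^2)$, then the orbit follows them through phase $T$.

In both cases the errors are $O(\varepsilon^2)$, except that a pulse adds at most $\delta$ to the next $g$ and $u$ in absolute value. These errors do not accumulate, because that next value of $u$ lies in an interval where $\Phi$ is constant.

**Proposition 3.** *For small $\varepsilon$ and every $c\in[0,1]$, the following hold.*

(a) *An orbit with infinitely many spikes is eventually a succession of regular cycles.*

(b) *The game has a unique Nash equilibrium, and every orbit with finitely many spikes converges to it linearly. So does every orbit starting within a distance $\varrho>0$ of it, where $\varrho$ is independent of $c$.*

*Proof.* (a) If $t-1$ is a late spike, then $s_{t-1}\ge10-O(\varepsilon^2)$ by (7), so $u_t\le8.9+O(\varepsilon^2)$ by (8). Late spikes are thus never consecutive. At a late spike $t$ we therefore have $g_t\le100+O(\varepsilon^7)$, and (8) and (9) give

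$$q_t-8.1s_{t-1}\ge\bar q-O(\varepsilon^3).\tag{10}$$

It follows that $s_{t-1}=O(\varepsilon^2)$ and that $u_t$ and $s_t$ are $10+O(\varepsilon^2)$. By (T2) and (T1), a late strong spike is followed by $T-1$ times without a spike.

The storage cells satisfy $x^i_t=\lambda_ix^i_{t-1}+u_t-v_{t-1}$. With $\Lambda(j)=\sum_i\lambda_i^{j-1}$, we obtain at late times

$$q_t=\varepsilon^4\sum_{\substack{t'<t\\t'\text{ strong}}}\Lambda(t-t')\Phi(u_{t'})+O(\varepsilon^3),\qquad\bar q=\varepsilon^2\sum_{j\ge1}\Lambda(jT)+O(\varepsilon^3).$$

Any fixed initial segment of the orbit can be omitted from the first sum.

Suppose that $t$ is a late spike and $t-T$ is not a strong spike. Then the $j$th most recent strong spike is at distance at least $jT+1$. Since $\Lambda(j+1)\le\Lambda(j)/2$, we get $q_t\le\bar q/2+O(\varepsilon^3)$. This contradicts (10), because $\bar q$ is of exact order $\varepsilon^2$.

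Hence the spike preceding any late spike is strong and occurs exactly $T$ rounds earlier. The tracking facts now give (a).

(b) Suppose there are no late spikes. Then $g_t\le100+O(\varepsilon^7)$, and (8) gives $s_t\le11$ at late times, since $100/9.1<11$. If $u_t\in I_L$ at such a time, then $u_{t+1}\ge1$ by (8). Thus $u$ remains in $I_L$ forever.

Otherwise $u_t<\ell_L-\Delta/3<-2$ at all late times. By (7), eventually $s_t=O(\varepsilon^5)$ and $u_{t+1}=\Psi(\Phi(u_t))+O(\varepsilon^2)$. Let $j\ge0$ be least with $u_t\le\ell_j-\Delta/3$. Then $\Phi(u_t)\ge4(j-1)-1$, so

$$u_{t+1}\ge\ell_j-\delta-O(\varepsilon^2)\ge u_t+\Delta/4.$$

This cannot continue forever.

Thus $u_t\in I_L$ at late times, and (7)–(8) give $s_t=100/9.1+O(\varepsilon^2)$ and $u_t=10/9.1+O(\varepsilon^2)$. Here all cells are active and the iteration is affine, with margins independent of $c$. On the averaged $x$-variables its linear part is independent of $c$. It differs by $O(\varepsilon^3)$ from a fixed triangular matrix whose diagonal entries are $0.09$ for the switch and $\lambda_k\le1/2$ for the other cells. Differences between copies also contract. The orbit therefore converges linearly to the unique fixed point of this affine map.

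An equilibrium exists by Brouwer's theorem. It is a constant orbit, so it has no spikes and must be this fixed point. The uniform margins give $\varrho$. □

## 4. EXACT COMPUTATION BY THE IWFA

In a regular cycle, let tildes denote deviations from the reference cycle. At phase $0$ only the storage cells are active. Write $\zeta=(\tilde x^i_0)_{i=0}^d$ for their deviations, $\zeta'$ for the same vector at phase $T$, and $\xi=(\zeta,\gamma)$. Norms are maximum norms.

Phase $2j-1$ is called *slot $j$*. For $j\le N$, its *reading* and its *pulse* are

$$R_j=\varepsilon^{-4}\tilde u_{2j-1},\qquad\eta_j=\Phi(u_{2j-1})-4(2j-1).$$

For slot $N+1$, put $R_{N+1}=10\varepsilon^{-4}\tilde u_{L+1}$ and $h=H-\Phi(u_{L+1})\ge0$.

Among slots $1,\dots,N$, the first $d+2$ will read $\xi$ and the last $d+1$ will write $\zeta'$. Those in between evaluate the gates in order, padded with zero gates. Let $\eta_\pi$ be the pulse in the slot of the gate $\pi$.

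### *Choice of the constants*

Define

$$o(\xi)=\gamma-\sum_{i=0}^d\lambda_i^{L+1}\zeta_i.$$

We encode a program state $z$ by the vector $\zeta=E(z,c)$ with $(\zeta_1,\dots,\zeta_d)=\kappa_0z$ and with $\zeta_0$ determined by $o(\zeta,\kappa_0c)=0$. The map $E$ is linear. Conversely, to any $\zeta$ we associate $z=(\zeta_1,\dots,\zeta_d)/\kappa_0$.

Let $V=(\lambda_i^{T-2j})$, where $0\le i\le d$ and $N-d\le j\le N$. Its exponents are $5,7,\dots,5+2d$. It is therefore a scaled Vandermonde matrix, invertible and independent of $L$, and $\|V^{-1}\|\ge1$. Choose $L$ large enough to accommodate all the slots and to ensure

$$\varpi\equiv(d+1)2^{-L}\le\frac1{8\|V^{-1}\|}.$$

Put $\Xi=\{\zeta:\lambda_i^{L+1}|\zeta_i|\le\varpi\ \forall i\}$. Next choose $\kappa_0\le2^{-L-1}$ so that $\|E\|\le\varpi$ on $[0,1]^{d+1}$. Finally choose $\kappa_1$ so that, for $\zeta\in\Xi$ and $c\in[0,1]$, all gate values at $(z,c)$ and all the numbers $|\gamma-\sum_i\lambda_i^{2j-1}\zeta_i|$, $j\le d+2$, are at most $\varpi/\kappa_1$.

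**Proposition 4.** *For small rational $\varepsilon$, the tuning parameters and pulse functions can be chosen so that the weights and $\Phi$ have rational data, $\eta_\pi\ge0$ always, and the following hold.*

(a) *In every regular cycle,*

$$\begin{aligned}R_{N+1}&=o(\xi)-\eta_\pi+O(\varepsilon^3)(1+\|\zeta\|),\\ \zeta'_i&=\lambda_i^T\zeta_i-(1-\delta)\sum_{j=1}^N\lambda_i^{T-2j}\eta_j+\lambda_i^3h+O(\varepsilon^4)(1+\|\zeta\|+h).\end{aligned}\tag{11}$$

(b) *If also $\zeta\in\Xi$, then exactly*

$$R_{N+1}=o(\xi)-\kappa_1\pi(z,c),\qquad\zeta'=E(F(z,c),c)+h\hat\zeta,\tag{12}$$

*where $\hat\zeta$ is a fixed vector with $\hat\zeta_i=\lambda_i^3+O(\varepsilon^4)$.*

*The formulas for $R_{N+1}$ require only that the orbit follow the cycle through phase $L+1$ as in (T1).*

*Proof. Step 1: the linear equations.* Let $\chi^k_t\in\{0,1\}$ indicate activity. Let $\delta_t=\delta$, except that $\delta_{L+2}=0$. Let $\tilde\Phi_t$ equal $\eta_j$ in slot $j\le N$, $-h$ in slot $N+1$, and zero otherwise. Subtracting the reference cycle from (3)–(4) gives the exact equations

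$$\begin{aligned}\tilde x^k_t&=\chi^k_t(\tilde u_t-a_k\tilde v_{t-1}+\lambda_k\tilde x^k_{t-1}),\\ \tilde u_t+\sum_kw_k\tilde x^k_t&=\delta_t\tilde v_{t-1}+\varepsilon^4\gamma,\\ \Big(1+r\sum_kw_k\Big)\tilde v_t&=\tilde\Phi_t+r\sum_kw_kb_k\tilde x^k_t.\end{aligned}\tag{13}$$

Regard $\xi,\eta,h$ as independent inputs. Every deviation is then a linear form in them. In Steps 1–3, an error $O(\varepsilon^a)$ denotes a linear form whose coefficients have that order. All deviations are $O(1)$, and $\tilde v_t=\tilde\Phi_t+O(\varepsilon^7)$. The equations (13) involve neither the reference values nor the pulse functions, so we can choose the weights first.

Within a relay triple, $\sum w=3\varepsilon^3$ and $\sum wb$ do not depend on $\omega$, whereas $\sum wa=\varepsilon^3\delta(3+\omega)$. Put $e_t=\tilde u_t-\delta\tilde v_{t-1}$. For $t_0\le t\le L+1$, the triple contributes

$$\begin{aligned}\sum w\tilde x_t&=\varepsilon^3\sum_{t'=t_0}^t\lambda^{t-t'}(3e_{t'}-\delta\omega\tilde v_{t'-1}),\\ \sum wb\tilde x_t&=\sum_{t'=t_0}^t\lambda^{t-t'}\Big(\tilde u_{t'}\sum wb-\lambda\tilde v_{t'-1}\sum w\Big).\end{aligned}$$

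Once the relays are eliminated, the only effect of the tuning is thus to add

$$\varepsilon^3\sum_{t'=1}^t\mathcal K(t,t')\tilde v_{t'-1},\qquad\mathcal K(t,t')=\delta\sum_\lambda\Big(\sum_{t_0\le t'}\omega_{t_0,\lambda}\Big)\lambda^{t-t'},$$

to the right side of the second equation in (13), for $t\le L+1$.

Every rational triangular array $\mathcal K$ is attained with rational $\omega=O(\|\mathcal K\|)$. To see this, solve a Vandermonde system for the inner sums at each $t'$, and then take differences in $t'$. We use

$$\mathcal K(2j-1,2l)=\varepsilon K_{jl}\qquad(1\le l<j\le N+1),$$

with all other entries zero. The entries $K_{jl}$ will be $O(1)$, so that $\omega=O(\varepsilon)$ is admissible. After the elimination, row $j$ of $K$ occurs only in the second equation of (13) at slot $j$.

For bounded $K$, induction on $t$ gives $e_t=O(\varepsilon^4)$ for $1\le t\le L$. The terms $3\varepsilon^3\lambda^{t-t'}e_{t'}$ are then $O(\varepsilon^7)$. In a slot, $\tilde v_{t-1}=O(\varepsilon^7)$. At phase $L+1$ the switch becomes active and adds $9\tilde u_{L+1}+O(\varepsilon^7)$ to the left side. Consequently,

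$$R_j=\gamma-\sum_i\tilde x^i_{2j-1}+\sum_{l<j}K_{jl}\tilde v_{2l-1}+O(\varepsilon^3),\qquad j\le N+1.\tag{14}$$

Continuing the induction, $\tilde u_t$ and $\tilde s_t$ are $O(\varepsilon^4)$ at phases $L+1,\dots,T$.

The input $\tilde u_t-\tilde v_{t-1}$ of a storage cell is therefore, up to $O(\varepsilon^4)$, equal to $-(1-\delta)\eta_j$ at phase $2j\le L$, to $h$ at phase $L+2$, and to zero otherwise. This proves the second formula of (11), with an error that is a linear form $O(\varepsilon^4)$. It also shows that the part of $R_j$ involving $\xi$ is

$$\gamma-\sum_i\lambda_i^{2j-1}\zeta_i+O(\varepsilon^3).\tag{15}$$

*Step 2: reading and evaluating.* Suppose that the rows before $j$ have been chosen. Exactly,

$$R_j=R_j^0+c_j\sum_{l<j}K_{jl}\tilde v_{2l-1},$$

where $R_j^0$ is a known $O(1)$ form in $\xi,\eta_1,\dots,\eta_{j-1}$, and the number $c_j=1+O(\varepsilon^3)$ is independent of $K$.

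Substitute for $\xi$ any rational $O(1)$ linear function of $\eta_1,\dots,\eta_{j-1}$. The forms $\tilde v_{2l-1}=\eta_l+O(\varepsilon^7)$, $l<j$, are then a basis of the forms in these pulses. This gives the following *selection rule*: a rational $O(1)$ choice of row $j$ makes $R_j$, after the substitution, equal to any prescribed rational $O(1)$ form in the earlier pulses.

For $j\le d+2$, substitute $\xi=0$ and prescribe the zero form. Then $R_j$ depends only on $\xi$. By (15), the map $\xi\mapsto(R_1,\dots,R_{d+2})$ is a small perturbation of a scaled Vandermonde matrix with distinct nodes $1,\lambda_0^2,\dots,\lambda_d^2$. Its inverse is thus $O(1)$. In these slots we use the pulses

$$\eta_j=[\kappa_1R_j]_{[-1,1]}.$$

When these projections do not act, $\xi=A(\eta_1,\dots,\eta_{d+2})$ for a rational $O(1)$ matrix $A$. We use this substitution for all the remaining rows.

If slot $j$ is assigned the gate $[G_j^0+G_j]_+$, with $G^0_j$ constant and $G_j$ linear, prescribe $R_j=\kappa_1G_j$. Here $z$ and $c$ are expressed through $\xi$, and each earlier gate is replaced by its pulse divided by $\kappa_1$. Use the pulse

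$$\eta_j=[R_j+\kappa_1G_j^0]_{[0,1]}.$$

*Step 3: writing.* The remaining rows affect $\zeta'$, so we determine their targets before choosing them. In the system with the relays eliminated, delete the second equation of (13) at the write slots and at slot $N+1$. Replace these equations by

$$R_j=\eta_j\quad(N-d\le j\le N),\qquad R_{N+1}=o(\xi)-\eta_\pi.\tag{16}$$

The modified system contains none of the unchosen rows, and the estimates of Step 1 for $e_t$ and $\zeta'$ still apply to it. It gives $\zeta'=Z(\xi,\eta)+h\hat\zeta$, where $\hat\zeta_i=\lambda_i^3+O(\varepsilon^4)$ and

$$Z_i=\lambda_i^T\zeta_i-(1-\delta)\sum_j\lambda_i^{T-2j}\eta_j+O(\varepsilon^4).$$

Express $E(F,c)$ as a linear function of $\gamma$ and the gate pulses. In the equation $Z=E(F,c)$, the matrix of the write pulses is $-(1-\delta)V+O(\varepsilon^4)$. We can therefore solve for them as rational $O(1)$ forms $W_j$ in $\xi$ and the read and gate pulses.

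Now use the selection rule to prescribe $R_j=W_j$ in the write slots, with pulses $\eta_j=[R_j]_{[-1,1]}$. In the last slot, prescribe $R_{N+1}=o(\xi)-\eta_\pi$.

The form $R_{N+1}-o(\xi)+\eta_\pi$ has $\xi$-coefficients $O(\varepsilon^3)$ by (15), and it vanishes under the substitution $\xi=A(\eta_1,\dots,\eta_{d+2})$. Its $\eta$-coefficients are hence $O(\varepsilon^3)$ as well. This completes (a).

*Step 4: exactness.* Let $\zeta\in\Xi$. By the choice of $\kappa_1$, the read pulses are at most $\varpi+O(\varepsilon^3)$ in absolute value, so the substitution is valid. By induction, every gate pulse equals $\kappa_1$ times its gate value and is at most $\varpi$. Since $\sum_j\lambda_i^{T-2j}\le1/24$,

$$|W_j|\le2\|V^{-1}\|(\varpi+\varpi+\varpi)+O(\varepsilon^3)<1.$$

The projections in the write slots therefore do not act. Thus (16) holds and $Z=E(F(z,c),c)$, which proves (12).

It remains to check rationality. The weights are rational. With the activity pattern and the pieces of $\Psi$ fixed, the reference cycle solves a rational linear system. The difference of two solutions satisfies (13) with $\gamma,\eta,h$ zero, so $\zeta_i=\lambda_i^T\zeta_i+O(\varepsilon^4)\|\zeta\|$ and the difference vanishes. The reference cycle is thus rational. So are $\theta$ and the pulse functions, which are the functions of $R_j=\varepsilon^{-4}(u-\bar u_{2j-1})$ specified above. □

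## 5. UNDECIDABILITY OF CONVERGENCE

### *Two users*

Let $\mathcal G(c)$ be the game constructed in Sections 2–4 from a given program.

**Proposition 5.** *For every $c\in[0,1]$, the IWFA in $\mathcal G(c)$ has a nonconvergent orbit if and only if the program has a run with parameter $c$. If it has a nonconstant periodic orbit, then the program has a periodic run.*

*Proof.* By Proposition 3, a nonconvergent orbit is eventually a succession of regular cycles. Index them by $\nu$. We first show that $\zeta^\nu\in\Xi$ for all large $\nu$.

Let $S=\limsup\|\zeta^\nu\|$, which is finite. The second formula of (11) gives $\limsup h_\nu=O(1+S)$. Since $h_\nu\ge0$ and $|\eta_j|\le1$, it also gives

$$\liminf_\nu\zeta^\nu_i\ge-1-O(\varepsilon)(1+S).$$

Each cycle contains a spike, so $R_{N+1}>-10\varepsilon$. As $\eta_\pi\ge0$ and $\gamma\le2^{-L-1}$, the first formula of (11) gives

$$\limsup_\nu\sum_i\lambda_i^{L+1}\zeta^\nu_i\le2^{-L-1}+O(\varepsilon)(1+S).$$

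Together these bounds imply

$$\limsup_\nu\lambda_i^{L+1}|\zeta_i^\nu|\le\varpi/2+O(\varepsilon)(1+S)\qquad\forall i.$$

For small $\varepsilon$ it follows first that $S=O(1)$, and then that $\zeta^\nu\in\Xi$ eventually.

From then on (12) applies. The shape of $\Phi$ near $\theta$ gives

$$h_\nu=\frac{H-4L}{10\varepsilon}\big[\kappa_1\pi(z_\nu,c)-o(\xi^\nu)\big]_+,\qquad o(\xi^{\nu+1})=-h_\nu\sum_i\lambda_i^{L+1}\hat\zeta_i.\tag{17}$$

The last sum is bounded below by a positive constant. Hence $h_{\nu+1}\ge2h_\nu$ for small $\varepsilon$. Since $h_\nu\le H$, we must have $h_\nu=0$ for all large $\nu$. Then (12) gives $z_{\nu+1}=F(z_\nu,c)$ and $o(\xi^{\nu+1})=0$, and (17) gives $\pi(z_{\nu+1},c)=0$. A tail of $(z_\nu)$ is thus a run. It is periodic if the orbit is periodic.

Conversely, let $(z_\nu)$ be a run. Start from phase $0$ of the reference cycle, with equal copies, and add $E(z_0,c)\in\Xi$ to the storage variables. These remain in their intervals $X_i$. Define $v_0$ and $y_0$ by (4). By (T1), the orbit follows the cycle through phase $L+1$. There (12) gives $R_{N+1}=0$, so $u_{L+1}=\theta$ and $h=0$. By (T2) the cycle is regular, and it ends with $\zeta'=E(z_1,c)$. By induction the orbit consists of regular cycles forever, so it does not converge. □

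Taking the program of Proposition 1 and combining Propositions 2, 3 and 5, we arrive at the main result.

**Theorem 1.** *There is a family of two-user games $\mathcal G(c)$, $0\le c\le1$, in which $P^1_{\max}$ is a rational affine function of $c$, while the number of tones, the crosstalk coefficients, the noise levels, the finite masks and $P^2_{\max}$ are fixed and rational, with the following properties.*

(a) *On every tone, $\alpha^{12}_k\alpha^{21}_k\le0.9$.*

(b) *Every $\mathcal G(c)$ has a unique Nash equilibrium. The IWFA converges to it linearly from all feasible points within a distance $\varrho>0$ that is independent of $c$.*

(c) *No algorithm decides, given a rational $c\in[0,1]$, whether the IWFA is globally convergent in $\mathcal G(c)$.*

**Corollary 1.** *For this family, the following hold.*

(a) *There is no computable function $B(c)$ such that, for every rational $c$ giving global convergence, every orbit comes within $\varrho$ of the equilibrium in at most $B(c)$ rounds.*

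(b) *For some rational $c$, the IWFA is not globally convergent, yet its only periodic orbit is the equilibrium.*

*Proof.* We may take $\varrho$ rational. The assertion that every orbit comes within $\varrho$ of the equilibrium in at most $B(c)$ rounds is a first-order sentence over the reals with rational coefficients. It is decidable by Tarski's theorem. If $B$ existed, this sentence would be equivalent to global convergence, contradicting Theorem 1. Part (b) follows from Propositions 1 and 5. □

### *Two tones without masks*

Let $B_{\rm low}$ and $B^{\rm upp}$ be the strictly lower and strictly upper triangular parts of the matrix $(\max_k\alpha^{ij}_k)$, and let $\Upsilon=(I-B_{\rm low})^{-1}B^{\rm upp}$. By [2, Theorem 2], $\rho(\Upsilon)<1$ implies global convergence. With many users, undecidability begins immediately beyond this bound.

**Theorem 2.** *For every rational $\tau>0$, there is a family of games, indexed by $c\in[0,1]$, with two tones, no masks and a number of users depending only on $\tau$, such that*

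$$\alpha^{ij}_1=\alpha^{ij}_2,\qquad\sum_{j\ne i}\alpha^{ij}_k\le1+\tau,\qquad\rho(\Upsilon)\le1+\tau.$$

*One noise level equals $1+2c$, and all other data are fixed and rational. Each game has a unique Nash equilibrium, and global convergence of the IWFA is undecidable for rational $c$.*

*Proof.* Take the program of Proposition 1 and define, on $[0,1]^{d+1}$,

$$\Gamma(z,h)=\big([F(z,c)-h\mathbf 1]_+,\ \min\{1,2h+\pi(z,c)\}\big).$$

The orbits of $\Gamma$ with $h$ identically zero are the runs, and these do not converge. Every other orbit reaches $(0,1)$ and stays there. In particular, $(0,1)$ is the only fixed point.

Give every user budget $1$ and let $x_i=p^i_1$. Once all budgets are exhausted, which happens in the first round, (1) becomes

$$x_i=\Big[\beta_i-\sum_{j\ne i}\alpha^{ij}x_j\Big]_{[0,1]},\qquad\beta_i=\tfrac12\Big(1+\sigma^i_2-\sigma^i_1+\sum_{j\ne i}\alpha^{ij}\Big).$$

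The noise levels can produce any rational $\beta_i$. A user with no incoming crosstalk and noise levels $(2,1+2c)$ has $x_i=c$.

One user can form the complement $1-x_j$, and two can form $[(1+\tau)x_j]_{[0,1]}$. Let $G$ be a rational affine function of earlier users' variables. Using complements, we can form $[(1+\tau)^{-l}G]_{[0,1]}$ with crosstalk sum at most $1$ when $l$ is large. Then $l$ amplifications give $[G]_{[0,1]}$. The gates are bounded on the unit cube and can be scaled into $[0,1]$. Hence a fixed ordered list of users, with crosstalk sums at most $1+\tau$, evaluates $\Gamma$ within one round.

Let $D$ be even. Place blocks $Q_0,\dots,Q_{D-1}$ of $d+1$ users each, in this order, before that list. Let the list read $Q_0$, and call its output block $Q_D$. For $i<D$, let $Q_i$ form the complement of $Q_{i+1}$, which it sees with a delay of one round. Then

$$Q_D(t)=\Gamma(Q_D(t-D)).$$

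The IWFA thus interleaves $D$ orbits of $\Gamma$, whose initial points are arbitrary. Its equilibrium is unique, and it is globally convergent exactly when there is no run.

Finally, $\Upsilon$ is the matrix of one round of the linear updates $x_i\leftarrow\sum_{j\ne i}\alpha^{ij}x_j$. Under these updates, $Q_D(t)=CQ_D(t-D)$ for a matrix $C$ independent of $D$, and all other variables are linear functions of recent values of $Q_D$. Hence $\rho(\Upsilon)\le\|C\|^{1/D}\le1+\tau$ for large $D$. □

## 6. CONCLUSIONS

Global convergence of the IWFA has no necessary and sufficient condition that an algorithm can check. With spectral masks, this is already true for two users on a fixed channel with a unique, locally attracting equilibrium. Every checkable sufficient condition therefore misses infinitely many convergent instances on that channel, and excluding limit cycles does not establish convergence. For many users, the condition $\rho(\Upsilon)<1$ cannot be relaxed by any fixed amount without admitting an undecidable family.

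The two-user construction relies on finite masks, a very large number of tones, large individual crosstalk coefficients and exact arithmetic. We have not determined whether two-user convergence remains undecidable without masks, or when all crosstalk coefficients are bounded by a constant close to one.

## APPENDIX

### BACKGROUND ON TURING MACHINES AND PROOF OF PROPOSITION 1

A *configuration* of a Turing machine consists of a state and an arbitrary two-way infinite tape, indexed relative to the head. It is *immortal* if the machine never halts when started from it. We use two published results.

- It is undecidable whether a given Turing machine has an immortal configuration [11].
- There is a Turing machine with no halting configuration and no periodic configuration [14].

Given a machine $\mathcal M$, pad its state set and its alphabet to a common size $2^l$, using new states and symbols on which it halts. This does not affect the existence of immortal or periodic configurations.

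*An interpreter.* Fix a universal interpreter with finite control and finitely many infinite binary stacks. In one step it inspects the top bits. It can then push, pop, or clear each stack, or load a stack with a word $\mathbf w$ supplied as a parameter.

Two stacks hold the two halves of the tape of $\mathcal M$ in blocks of $l$ bits, with the state on top of one of them. Any contents of these two stacks represent a configuration. We use

$$\mathbf w=0^K1\langle\mathcal M\rangle000\cdots,$$

where $\langle\mathcal M\rangle$ lists $l$ and the transition table.

In its control state *start*, the interpreter clears its work stacks and loads $\mathbf w$. It discards the leading zeros, one per step. It then performs one step of $\mathcal M$ by table lookup and returns to *start*, or enters *stop* if $\mathcal M$ halts. Such a pass takes at most $K+K_{\mathcal M}$ steps, where $K_{\mathcal M}$ is computable from $\mathcal M$ and is independent of $K$ and of the tape. Take $K=2K_{\mathcal M}$. We also include in the control a parity bit that flips at every step.

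*The program.* Encode the control states by distinct rationals in $[0,1]$, and a stack $\mathsf s_1\mathsf s_2\cdots$ by $\sum_i2\mathsf s_i3^{-i}$. Pushing $\mathsf s$ is the map $x\mapsto(x+2\mathsf s)/3$, popping is its inverse, and loading is $x\mapsto c$. Add a timer coordinate, which is set to $c$ at *start* and doubled at every other step.

Call $z$ admissible if its control coordinate encodes a state other than *stop*, its stack coordinates lie in $[0,\frac13]\cup[\frac23,1]$, and its timer lies in $[c,\frac12]$. Let $\pi$ be the sum of the piecewise affine violations of these conditions. It is computed by gates and vanishes exactly at admissible points.

Fixing the control state and the top bits, and allowing the timer to range over $[0,\frac12]$, gives finitely many disjoint closed boxes $\Omega$. On each of them, a step is a rational affine map $F_\Omega(z,c)$ into $[0,1]^d$. For a sufficiently large integer $C$, the map

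$$F=\Big[\sum_\Omega\big[[F_\Omega]_{[0,1]}-C\operatorname{dist}_1(z,\Omega)\mathbf 1\big]_+\Big]_{[0,1]}$$

agrees with $F_\Omega$ on each $\Omega$. Here the projections act coordinatewise and $\operatorname{dist}_1$ is the $\ell_1$ distance. This map is computed by gates and does not depend on $\mathcal M$. Because of the parity bit, no run converges.

*The reduction.* Let $c_{\mathcal M}$ be the code of $\mathbf w$. It is a computable rational in $(0,3^{-K}]$. During a pass, the timer is at most

$$2^{K+K_{\mathcal M}-1}3^{-K}=\tfrac12(8/9)^{K_{\mathcal M}}\le\tfrac12.$$

An immortal configuration of $\mathcal M$ therefore gives a run with parameter $c_{\mathcal M}$.

Conversely, consider a run with this parameter. Its timer is positive and cannot double forever, so the run visits *start* infinitely often. A stack coordinate in the Cantor set encodes a unique stack. Any other coordinate in $[0,1]$ has the unique form

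$$\sum_{i\le j}2\mathsf s_i3^{-i}+3^{-j}y,\qquad y\in(\tfrac13,\tfrac23),$$

and we decode it as $\mathsf s_1\cdots\mathsf s_j000\cdots$. At admissible points $j\ge1$, so decoding commutes with all stack operations along the run.

The run thus decodes to an infinite computation of the interpreter. From its first visit to *start*, this computation simulates $\mathcal M$ on an immortal configuration. If the run is periodic, so is that configuration. The two results quoted above now give Proposition 1. □

## REFERENCES

[1] W. Yu, G. Ginis, and J. M. Cioffi, “Distributed multiuser power control for digital subscriber lines,” *IEEE Journal on Selected Areas in Communications*, vol. 20, no. 5, pp. 1105–1115, 2002.

[2] Z.-Q. Luo and J.-S. Pang, “Analysis of iterative waterfilling algorithm for multiuser power control in digital subscriber lines,” *EURASIP Journal on Applied Signal Processing*, vol. 2006, Article ID 24012, 2006.

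[3] K. W. Shum, K.-K. Leung, and C. W. Sung, “Convergence of iterative waterfilling algorithm for Gaussian interference channels,” *IEEE Journal on Selected Areas in Communications*, vol. 25, no. 6, pp. 1091–1100, 2007.

[4] G. Scutari, D. P. Palomar, and S. Barbarossa, “Asynchronous iterative waterfilling for Gaussian frequency-selective interference channels,” arXiv:0801.2480, 2008.

[5] M. Hong and Z.-Q. Luo, “Signal processing and optimal resource allocation for the interference channel,” arXiv:1206.5144, 2012.

[6] S. He, M. Li, S. Zhang, and Z.-Q. Luo, “A nonconvergent example for the iterative water-filling algorithm,” *Numerical Algebra, Control and Optimization*, vol. 1, no. 1, pp. 147–150, 2011.

[7] A. Leshem and E. Zehavi, “Game theory and the frequency selective interference channel: a tutorial,” arXiv:0903.2174, 2009.

[8] C. Moore, “Unpredictability and undecidability in dynamical systems,” *Physical Review Letters*, vol. 64, no. 20, pp. 2354–2357, 1990.

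[9] H. T. Siegelmann and E. D. Sontag, “On the computational power of neural nets,” *Journal of Computer and System Sciences*, vol. 50, no. 1, pp. 132–150, 1995.

[10] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, “The stability of saturated linear dynamical systems is undecidable,” *Journal of Computer and System Sciences*, vol. 62, no. 3, pp. 442–462, 2001.

[11] P. K. Hooper, “The undecidability of the Turing machine immortality problem,” *Journal of Symbolic Logic*, vol. 31, no. 2, pp. 219–234, 1966.

[12] H. T. Siegelmann, B. G. Horne, and C. L. Giles, “Computational capabilities of recurrent NARX neural networks,” *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, vol. 27, no. 2, pp. 208–215, 1997.

[13] G. P. Andrade, R. Frongillo, and G. Piliouras, “No-regret learning in games is Turing complete,” arXiv:2202.11871, 2022.

[14] V. D. Blondel, J. Cassaigne, and C. Nichitiu, “On the presence of periodic configurations in Turing machines and in counter machines,” *Theoretical Computer Science*, vol. 289, no. 1, pp. 573–590, 2002.
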